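# On the Worst-Case Regret of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam with constant decay parameters is known to have linear regret on some online convex problem. It is also known to have regret $O(\sqrt T)$ when its second moment is averaged as in Adagrad. We determine the worst-case regret at and between these two extremes, up to universal constant factors. The result holds for every horizon, every momentum parameter $\beta_1\in[0,1)$, every non-increasing step size and every non-decreasing schedule $\beta_{2t}\le 1-1/t$. For step size $\alpha/\sqrt t$, it shows that Adam has vanishing average regret if and only if $1-\beta_{2t}=o(t^{-1/2})$. We also construct a single loss sequence that drives Adam to the worst feasible point for all constant $(\beta_1,\beta_2)$ at once. Finally, we remove the logarithmic factor and the condition $\beta_1<\sqrt{\beta_2}$ from the data-dependent regret bound of AMSGrad.

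## 1 Introduction

Adam (Kingma & Ba, 2015) divides a moving average of the gradients by the square root of a moving average of their squares. Reddi, Kale and Kumar (2018) showed that this rule can fail on one-dimensional convex problems: for all constant $\beta_1<\sqrt{\beta_2}$, some loss sequence gives it linear regret. Heilman & Mohanty (2026) extended this to all $\beta_1,\beta_2\in[0,1)$, using uniformly bounded gradients; see also Zhang, Zhao et al. (2026). In the examples of Reddi et al. and of Heilman & Mohanty, both the losses and the size of the regret depend on $(\beta_1,\beta_2)$. This dependence matters, since Zhang et al. (2022) proved positive results for finite sums when the parameters are chosen after the problem.

Positive results in the online setting use a second-moment parameter $\beta_{2t}$ that tends to one quickly, as $1-1/t$ does (Mukkamala & Hein, 2017; Reddi et al., 2018; Alacaoglu et al., 2020). Their conditions force the learning rate of every coordinate to be non-increasing. Reddi et al. remark that mild violations of this property should be tolerable, but do not quantify them. For smooth stochastic problems, Zou et al. (2019) give a much weaker sufficient condition. To our knowledge, no necessary and sufficient condition for vanishing average regret was known, even for $\beta_{2t}=1-t^{-b}$.

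Our contributions are the following.

- We prove matching upper and lower bounds on the worst-case regret of Adam for monotone schedules (Theorem 1). The constants depend on no parameter of the algorithm or the problem. This yields an exact criterion for convergence, and the best regret that any non-increasing step size can achieve for given $(\beta_1,\beta_2)$.
- We give one loss sequence on which Adam fails for every constant $(\beta_1,\beta_2)$ (Theorem 2). Its average regret does not depend on these parameters, and is arbitrarily close to the largest value for which such a statement can hold.
- For AMSGrad, the variant proposed by Reddi et al., we replace the factor $\sqrt{1+\log T}$ in the regret bound by $2$ and allow all $\beta_1,\beta_2\in[0,1)$ (Theorem 3). This answers a question of Alacaoglu et al. (2020).

## 2 Preliminaries

**Notation.** Operations on vectors are coordinate-wise, with $0/0=0$. For $q\ge0$ we write $\|x\|_q^2=\sum_i q_ix_i^2$. The vector $g_{1:T,i}$ collects the $i$th coordinates of $g_1,\dots,g_T$. We write $A\asymp B$ if $A/B$ lies between two positive universal constants.

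**Optimization setup.** The feasible set $\mathcal F\subset\mathbb R^d$ is compact and convex, with $\ell_\infty$ diameter at most $D$. In round $t$ the algorithm plays $x_t\in\mathcal F$. It then receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$, with $\|g_t\|_\infty\le G$. The regret is
$$R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal F}\sum_{t=1}^Tf_t(x).$$
The *worst-case regret* $W_T$ is the supremum of $R_T$ over all such sets, starting points and losses.

**Adam with general schedules.** Put
$$\tau=\frac1{1-\beta_1},\qquad \theta_t=1-\beta_{2t}.$$
Starting from $m_0=v_0=0$, the algorithm computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=(1-\theta_t)v_{t-1}+\theta_tg_t^2,\qquad q_t=\frac{\sqrt{v_t}+\epsilon_t}{\alpha_t},\tag{1}$$
$$x_{t+1}\in\arg\min_{x\in\mathcal F}\ \langle m_t,x\rangle+\tfrac12\|x-x_t\|_{q_t}^2.\tag{2}$$
If $q_t>0$, then (2) is the usual weighted projection of $x_t-m_t/q_t$ onto $\mathcal F$. In case of ties we take $x_{t+1}=x_t$ whenever $x_t$ is a minimizer.

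We call the parameters *admissible* if $\beta_1\in[0,1)$ and

1. $\alpha_t>0$ is non-increasing;
2. $\theta_t$ is non-increasing and $1/t\le\theta_t\le1$;
3. $0\le\epsilon_t\le G$ and $\epsilon_t/\alpha_t$ is non-decreasing.

Condition 2 says that the memory of $v_t$ is no longer than that of Adagrad, which has $\theta_t=1/t$. Condition 3 holds for every constant $\epsilon\in[0,G]$.

**Constant decay parameters.** Consider standard Adam with constant $\beta_1,\beta_2,\epsilon$ and a non-increasing nominal step size $\bar\alpha_t$. Its debiased second moment follows (1) with
$$\theta_t=\frac{1-\beta_2}{1-\beta_2^t},\tag{3}$$
as observed by Shazeer & Stern (2018). This schedule satisfies Condition 2.

The debiased algorithm has $\alpha_t=\bar\alpha_t/(1-\beta_1^t)$ and $\epsilon_t=\epsilon$, so it is admissible when $\epsilon\le G$. The algorithm without debiasing has $\alpha_t=\bar\alpha_t/\sqrt{1-\beta_2^t}$ and $\epsilon_t=\epsilon/\sqrt{1-\beta_2^t}$, so it is admissible when $\epsilon\le G\sqrt{1-\beta_2}$.

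## 3 The Regret of Adam

Reddi et al. traced the failure of Adam to the fact that
$$\Gamma_t=q_t-q_{t-1}$$
can be negative. Here is an informal account of how much an adversary can gain from this, for $\mathcal F=[0,1]$, $G=1$ and comparator $0$.

While the iterate is at $0$, the adversary lets $v_t$ decay, at no cost. It then pushes the iterate up with small negative gradients. Next it raises $v_t$ with large alternating gradients, which barely move the iterate. Finally it pushes the iterate back with large positive gradients. The way down takes more gradient than the way up, and the difference is a regret of order $1/\alpha_t$. The cycle lasts about $1/\theta_t+1/\alpha_t$ rounds, so the regret per round is about $\min\{1,\theta_t/\alpha_t\}$.

There are two other sources of regret. Momentum delays the response to a gradient by about $\tau$ rounds. Also, the final steps may be too short to cross the feasible set. Our main theorem shows that these three effects account for everything. Define
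$$\rho_t=\min\left\{1,\ \frac{\alpha_t}{(1-\beta_1)D}+\frac{(1-\beta_{2t})D}{\alpha_t}\right\},\qquad N_T=\min\left\{T,\ \min_{1\le u\le T}\Big(T-u+\frac D{\alpha_u}\Big)\right\}.$$
Note that $N_T\le D/\alpha_T$.

**Theorem 1.** *There is a universal constant $c_0>0$ such that, for all admissible parameters and all $T\ge1$,*
$$c_0\,dGD\Big(N_T+\sum_{t=1}^T\rho_t\Big)\ \le\ W_T\ \le\ 26\,dGD\Big(N_T+\sum_{t=1}^T\rho_t\Big).$$
*The lower bound holds already for linear losses on $[0,D]^d$, from any starting point.*

All proofs are in the appendix. The theorem assumes no relation between $\beta_1$ and $\beta_{2t}$, and no regularity of the schedules beyond admissibility. In particular, step sizes may depend on $T$ and may drop abruptly.

**Corollary 1.** *Fix admissible parameters for all $t\ge1$.*

*(a) $W_T=o(T)$ if and only if $\alpha_t\to0$ and $\frac1T\sum_{t\le T}\min\{1,(1-\beta_{2t})/\alpha_t\}\to0$.*

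*(b) Let $\alpha_t=\alpha/\sqrt t$. Then $W_T=o(T)$ if and only if $1-\beta_{2t}=o(t^{-1/2})$. Moreover, $W_T=O(\sqrt T)$ if and only if $1-\beta_{2t}=O(1/t)$.*

*(c) Let $\alpha_t=\alpha t^{-a}$ and $\beta_{2t}=1-t^{-b}$, with $a,b\in[0,1]$. Then $W_T=\Theta(\min\{T,\ T^{1-a}+T^{1+a-b}\})$.*

Thus $\beta_{2t}\to1$ is not enough. For $a=1/2$ and $0<b\le1/2$ the regret is linear, although Zou et al. (2019) prove convergence for these exponents on smooth stochastic problems. On the other hand, $\Gamma_t\ge0$ is not necessary. With $a=1/2$, the exponent $b=0.8$ used by Shazeer & Stern (2018) gives regret $\Theta(T^{0.7})$.

For constant decay parameters we obtain a sharp form of the non-convergence theorem.

**Corollary 2.** *Let $\beta_1,\beta_2\in[0,1)$, let $\theta_t$ be given by (3), and let $\epsilon_t=\epsilon\in[0,G]$. For every $T$, the infimum over non-increasing step sizes satisfies*
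$$\inf_{(\alpha_t)}\frac{W_T}{T}\ \asymp\ dGD\,\min\left\{1,\ \sqrt{\frac{1-\beta_2+1/T}{1-\beta_1}}\right\}.$$
*For any fixed non-increasing schedule with $\alpha_t\to0$, we have $\liminf_T W_T/T\ge c_0\,dGD$.*

So a value of $\beta_2$ close to one helps in the long run only if the step size stays away from zero.

The losses behind Theorem 1 depend on the parameters of the algorithm. For constant decay parameters this dependence can be removed. We state the result for $G=D=1$.

**Theorem 2.** *For each $\delta\in(0,1/2)$ there is one sequence of losses $f_t(x)=g_tx$ on $[0,1]$, with $g_t\in\{1,-\delta\}$, that has the following property. Take any $\beta_1,\beta_2\in[0,1)$, $\epsilon\in[0,\delta^2]$, $\alpha>0$, $a\in(0,1)$ and $x_1\in[0,1]$. Then Adam with nominal step size $\alpha t^{-a}$, with or without debiasing, satisfies*
$$x_t\to1\qquad\text{and}\qquad R_T/T\to\tfrac12-\delta.$$
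*The constant $\frac12$ cannot be increased: for $\beta_1=\beta_2=\epsilon=0$, every loss sequence gives $R_T\le T/2+o(T)$.*

For comparison, always playing the midpoint gives average regret at most $1/2$.

The construction uses long runs of equal gradients, on which Adam behaves like sign descent. The failure of sign descent is well known (Karimireddy et al., 2019). Heilman & Mohanty (2026, Section 1) sketch a divergence example based on such runs, with lengths chosen from $(\beta_1,\beta_2)$. We let the lengths grow slowly, so that one sequence serves for all parameters.

## 4 A Sharper Bound for AMSGrad

AMSGrad uses $m_t$ as in (1), together with
$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),$$
where $v_0=0$ and $\hat v_0\ge0$. It performs the update (2) with $q_t=\sqrt{\hat v_t}/\alpha_t$.

The bound of Reddi et al. (2018, Theorem 4) is sublinear only for decaying momentum. Alacaoglu et al. (2020, Theorem 1) allowed constant momentum. Both bounds assume $\beta_1<\sqrt{\beta_2}$ and contain a factor $\sqrt{1+\log T}$. The latter authors asked whether this factor can be removed while keeping the same dependence on the data.

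**Theorem 3.** *Let $\beta_1,\beta_2\in[0,1)$ and $\alpha_t=\alpha/\sqrt t$. Then AMSGrad satisfies*
$$R_T\le\frac{D^2\sqrt T}{2\alpha(1-\beta_1)}\sum_{i=1}^d\hat v_{T,i}^{1/2}+\frac{2\alpha K}{1-\beta_1}\sum_{i=1}^d\|g_{1:T,i}\|_2$$
*with $K=1/\sqrt{1-\beta_2}$. If $\beta_1^2<\beta_2$, the bound also holds with $K=(1-\beta_1)/\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}$.*

With the second value of $K$, this is exactly the bound of Alacaoglu et al. with $2$ in place of $\sqrt{1+\log T}$.

## 5 Discussion

Whether Adam has vanishing average regret depends on a comparison of two time scales. One is the memory $1/(1-\beta_{2t})$ of the second moment. The other is the time $D/\alpha_t$ needed to cross the feasible set. With vanishing step sizes, the algorithm succeeds exactly when the first is much longer than the second in most rounds.

Our results concern online regret, and the lower bounds make no claim about i.i.d. losses. Theorem 1 does not cover warm-up, time-varying $\beta_1$, $\epsilon>G$, or memory longer than that of Adagrad. We have not optimized $c_0$, and the value given by our proof is very small.

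# Appendix

We write $\Delta_t=x_t-x_{t+1}$, and $z_t=x_t-x^*$ for a comparator $x^*\in\mathcal F$. Two general facts about the update, Lemmas 5 and 6, are proved in Appendix F.

In Appendices A–C we divide $x$ and $\alpha_t$ by $D$, and $g_t$ and $\epsilon_t$ by $G$. We may therefore assume $D=G=1$. Coordinate-wise, we then have $|m_t|\le1$, $v_t\le1$, and by admissibility
$$\frac{\sqrt{v_t}}{\alpha_t}\le q_t\le\frac2{\alpha_t},\qquad q_t-q_s\ge\frac{\sqrt{v_t}-\sqrt{v_s}}{\alpha_t}\quad(s<t).\tag{4}$$

## A Proof of Theorem 1: Upper Bound

We first treat an interval on which the second moment forgets more slowly than the momentum.

**Lemma 1.** *If $\theta_t\le1/(2\tau)$ for $s\le t\le e$, then*
$$\frac1d\sum_{t=s}^e\langle g_t,z_t\rangle\le\frac1{\alpha_e}+4\tau+6\tau\alpha_se+\frac12\sum_{t=s}^e\frac{\theta_t}{\alpha_t}.$$

*Proof.* We bound the three terms on the right of identity (8) in Lemma 5. The boundary term is at most $2\tau d$.

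For the first term, (4) and $\sqrt{v_t}\ge(1-\theta_t)\sqrt{v_{t-1}}$ give $\Gamma_t\ge-\theta_t/\alpha_t$. Write $\Gamma^\pm$ for positive and negative parts. By (7) and summation by parts,
$$\sum_{t=s}^e\langle m_t,z_{t+1}\rangle\le\frac12\sum_i\Big(q_{s,i}+\sum_{t=s+1}^e\Gamma_{t,i}^+\Big)=\frac12\sum_i\Big(q_{e,i}+\sum_{t=s+1}^e\Gamma_{t,i}^-\Big)\le d\Big(\frac1{\alpha_e}+\frac12\sum_{t=s}^e\frac{\theta_t}{\alpha_t}\Big).$$

It remains to prove $\sum_{t=s}^e\langle m_t,\Delta_t\rangle\le d(2+6\alpha_se)$. Split the momentum as
$$m_t=\beta_1^{t-s+1}m_{s-1}+\tilde m_t,\qquad \tilde m_t=\frac1\tau\sum_{j=s}^t\beta_1^{t-j}g_j.$$
If $q_{t,i}=0$, then $\tilde m_{t,i}=0$. Young's inequality and (7) give $\langle\tilde m_t,\Delta_t\rangle\le\frac12\|\tilde m_t\|_{1/q_t}^2+\frac12\langle m_t,\Delta_t\rangle$. Hence
$$\langle m_t,\Delta_t\rangle\le2\beta_1^{t-s+1}\langle m_{s-1},\Delta_t\rangle+\|\tilde m_t\|_{1/q_t}^2.\tag{5}$$
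The partial sums of $\langle m_{s-1},\Delta_t\rangle$ telescope and are at most $d$. By summation by parts, the first terms on the right of (5) sum to at most $2d$.

For the second terms, fix a coordinate and put $\omega=1-1/(2\tau)$. Then $\beta_1\le\omega^2$, and $\sqrt{v_t}\ge\omega^{t-j}\sqrt{v_j}$ for $s\le j\le t\le e$. Jensen's inequality gives $\tilde m_t^2\le\tau^{-1}\sum_{j=s}^t\beta_1^{t-j}g_j^2$. Therefore
$$\sum_{t=s}^e\frac{\tilde m_t^2}{q_t}\le\frac{\alpha_s}\tau\sum_{t=s}^e\sum_{j=s}^t\omega^{t-j}\frac{g_j^2}{\sqrt{v_j}}\le2\alpha_s\sum_{j=1}^e\frac{g_j^2}{\sqrt{v_j}}.$$
Let $\kappa_j=1/\theta_j-1$. This sequence is non-negative and non-decreasing, and $\kappa_j\le j$. We have $g_j^2=v_j+\kappa_j(v_j-v_{j-1})$, so concavity of the square root gives
$$\frac{g_j^2}{\sqrt{v_j}}\le1+2\kappa_j\big(\sqrt{v_j}-\sqrt{v_{j-1}}\big).$$
This also holds if $v_j=0$, since then $g_j=0$ and $\kappa_jv_{j-1}=0$. Summation by parts gives $\sum_{j\le e}g_j^2/\sqrt{v_j}\le e+2\kappa_e\le3e$, as required. ∎

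Now fix $u\in\{1,\dots,T\}$. For $k\ge1$ put $\lambda_k=2^{-k}/\tau$ and
$$I_k=\{t\le u:\ \lambda_k/2<\alpha_t\le\lambda_k,\ \theta_t\le\lambda_k\}.$$
By monotonicity, these sets are disjoint intervals. Below we consider only the non-empty ones, and $e_k$ denotes the last element of $I_k$.

Any round contributes at most $d$ to the regret. A round $t\le u$ outside all the $I_k$ has $\tau\alpha_t>1/2$ or $\theta_t>\alpha_t$, so it contributes at most $2d\rho_t$.

On $I_k$ we have $\theta_t/(2\alpha_t)\le\rho_t$, $1/\alpha_t\le2/\lambda_k$ and $4\tau\le2/\lambda_k$. By Lemma 1, this interval contributes at most
$$d\Big(\frac4{\lambda_k}+6\tau\lambda_ke_k+\sum_{t\in I_k}\rho_t\Big).$$
Each such $\lambda_k$ is at least $\alpha_u$, so $\sum_k4/\lambda_k\le8/\alpha_u$. If $e_k\ge t$, then $\lambda_k<2\alpha_t$. Consequently
$$\sum_k\tau\lambda_ke_k=\sum_{t\le u}\ \sum_{k:\,e_k\ge t}\tau\lambda_k\le\sum_{t\le u}\min\{1,4\tau\alpha_t\}\le4\sum_{t\le u}\rho_t.$$
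Altogether, $R_T/d\le T-u+8/\alpha_u+26\sum_t\rho_t$. Minimizing over $u$, and using also $R_T\le dT$, proves the upper bound. ∎

## B Proof of Theorem 1: Lower Bound

For linear losses on a box, the update and the regret both separate over coordinates. It suffices to treat $\mathcal F=[0,1]$ and $f_t(x)=g_tx$. Fix $x_1$, and let $W$ be the supremum of $R_T$ over these losses. In this section, $C$ denotes a universal constant that may change from line to line.

The algorithm is deterministic, so we may choose $g_t$ by looking at its state. We may also stop early and set the remaining gradients to zero. Hence every strategy satisfies $\sum_{t\le T'}g_t(x_t-x^*)\le W$ for all $T'\le T$ and $x^*\in[0,1]$.

Write $\eta_t=1/q_t$, and define
$$\varphi(n)=n\min\{1,n/\tau\},\qquad \ell_t=1+\frac1{\alpha_t}+\sqrt{\frac\tau{\alpha_t}}.$$
Both are non-decreasing. If all gradients are $\pm1$, then $v_t=1$, because $\theta_1=1$. In that case $\eta_t$ is non-increasing, lies in $[\alpha_t/2,\alpha_t]$, and does not depend on the signs.

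Let $n_*$ be the largest $n\in\{1,\dots,T\}$ with $\alpha_{T-n+1}\varphi(n-1)\le1/4$. The value $n=1$ always qualifies. Put $u=T-n_*$.

**Lemma 2.** *We have $W\ge n_*/4\ge1/4$ and $N_T\le20W$. If $u\ge1$, then $\ell_u\le28W$.*

*Proof.* Play independent uniform signs in rounds $1,\dots,u$. These rounds have expected regret zero against any fixed comparator. Then continue in one of two ways: with $g_t=1$ and comparator $0$, or with $g_t=-1$ and comparator $1$. Denote the two runs by superscripts $+$ and $-$.

The runs agree at $x_{u+1}$, and $|m_t^+-m_t^-|=2(1-\beta_1^{t-u})\le2\min\{1,(t-u)/\tau\}$ for $t>u$. Projection is non-expansive, so for $u<t\le T$,
$$|x_t^+-x_t^-|\le2\alpha_{u+1}\varphi(n_*-1)\le\tfrac12.$$
The two expected regrets thus sum to $\mathbb E\sum_{t>u}(x_t^++1-x_t^-)\ge n_*/2$. This gives $W\ge n_*/4$.

If $u=0$, then $N_T\le T=n_*$. Otherwise maximality gives $\alpha_u\varphi(n_*)>1/4$, so $1/\alpha_u<4n_*$ and $\sqrt{\tau/\alpha_u}<2n_*$. Hence $N_T\le5n_*$ and $\ell_u\le7n_*$. ∎

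If $u=0$, the theorem follows, since $\sum_t\rho_t\le T\le4W$. Assume from now on that $u\ge1$.

**Lemma 3.** $\sum_{t\le u}\min\{1,\tau\alpha_t\}\le CW$.

*Proof.* All gradients in this proof are $\pm1$. Let $p$ be the number of $t\le u$ with $\alpha_t>\tau/16$. These are the first $p$ rounds.

*Very large steps.* Play $g_t=1$ if $x_t\ge1/2$, and $g_t=-1$ otherwise. The regret against $1/2$ is $\sum_t|x_t-1/2|$. Since $|m_{t+1}-\beta_1m_t|=1/\tau$, one of $|m_t|$ and $|m_{t+1}|$ is at least $1/(2\tau)$. For $t+2\le p$, the corresponding step has length at least $1/64$ before projection. So one of $x_t,x_{t+1},x_{t+2}$ is at distance at least $1/128$ from $1/2$. Thus $W\ge\lfloor p/3\rfloor/128$. As $W\ge1/4$, we get $p\le CW$.

*A strategy for the other rounds.* Start a new run. Alternate signs in the first $p$ rounds, ending with $-1$. By induction $0\le g_tm_t\le1/\tau$ in these rounds, so $-1/\tau\le m_p\le0$. From round $p+1$ to round $u$, alternate the following phases, beginning with a drop.

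- *Drop:* play $g_t=1$, up to and including the first round with $x_{t+1}=0$.
- *Lift:* play $g_t=-1$, up to and including the first round with $x_{t+1}\ge1/4$.

The last phase may be cut off at $u$. A *cycle* is a lift together with the next drop. Its *gain* is the sum of $g_tx_t$ over its rounds. The *weight* of a phase is the sum of $\min\{1,\tau\alpha_t\}$ over its rounds.

Call a round *aligned* if $g_tm_t>0$, and *opposed* otherwise. In a phase with gradient $\sigma$ we have $\sigma m_t=\beta_1\sigma m_{t-1}+1/\tau$, so the opposed rounds come first. The first drop has no opposed rounds, and every completed phase ends with an aligned round. Hence $\sigma m\le0$ just before each phase.

Let $\mu_1,\dots,\mu_k$ be the values of $|m_t|$ in the aligned rounds of a phase, and put $\mu_0=0$. Then $0<\mu_1\le1/\tau$, and $\mu_{j+1}=\beta_1\mu_j+1/\tau$ for $j\ge1$. It follows that
$$\mu_j\le\mu_{j-1}+\frac1\tau,\qquad \frac12\min\Big\{1,\frac{j-1}\tau\Big\}\le1-\beta_1^{j-1}\le\mu_j\le\min\Big\{1,\frac j\tau\Big\}.\tag{6}$$
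Each opposed round lowers $|m_t|$ by at least $1/\tau$. So the next phase has at most $\min\{k,\tau\}$ opposed rounds, and in the $i$th of them $|m_t|\le\mu_k-i/\tau\le\mu_{k-i}$.

*A phase ending at round $e$, complete or not, has weight at most $16\min\{\tau,\ell_e\}$.* In its first $k-1$ aligned rounds, the iterate moves in one direction and the projection is inactive. These moves total at most $1$. For $k\ge2$, (6) therefore gives
$$1\ge\frac{\alpha_e}2\sum_{j=1}^{k-1}\mu_j\ge\frac{\alpha_e}8\varphi(k-2).$$
Thus $k\le8\ell_e$. The same bound for the previous phase controls the number of opposed rounds. So the phase has at most $16\ell_e$ rounds.

For the bound in terms of $\tau$, set aside the opposed rounds, the aligned rounds with $j<\tau+1$, and the last round. These number at most $2\tau+2$. Every other round has $\mu_j\ge1/2$ and moves the iterate by at least $\alpha_t/4$, so these rounds have total weight at most $4\tau$. The weight of the phase is thus at most $6\tau+2\le8\tau$.

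*A complete cycle starting at round $s$ has gain at least $\min\{\tau,\ell_s\}/736$.* Suppose its lift has $k$ aligned rounds. The iterate stays at $0$ during the opposed rounds of the lift. The first $k-1$ aligned moves total less than $1/4$. By (6) and the monotonicity of $\eta_t$, the $k$th is at most $1/4+1/16$. The opposed rounds of the drop have $|m_t|\le\mu_{k-i}$, so together they raise the iterate by less than $1/4$. The upper constraint is therefore never active.

Since $\Gamma_t\ge0$, Lemma 6 shows that the gain is at least $\frac\tau2\sum|m_t||\Delta_t|$, summed over the aligned rounds of the lift.

Let $n$ be the largest integer with $\alpha_s\varphi(n)\le1/8$. We have $n\ge1$, because $\alpha_s\le\tau/16$. By (6), the first $n$ aligned rounds move the iterate by at most $1/8$ in total. The remaining ones therefore move it by at least $1/8$, and they have $|m_t|\ge\frac12\min\{1,n/\tau\}$. So the gain is at least $\min\{\tau,n\}/32$. Finally, $\alpha_s\varphi(2n)>1/8$ gives $1/\alpha_s<16n$ and $\sqrt{\tau/\alpha_s}<6n$. Hence $\ell_s\le23n$, which proves the claim.

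*Summation.* Let $S$ be the total gain of the complete cycles. Against comparator $0$, the first $p$ rounds contribute at least $-p$, and the first drop at least $0$. Stopping after the last complete cycle gives $S\le W+p$.

Charge to each complete cycle the phases, at most two, that immediately precede it. Since $\ell_t$ is non-decreasing, their weight is at most $C$ times its gain. At most four phases remain uncharged, each of weight at most $16\ell_u$. By Lemma 2,
$$\sum_{t\le u}\min\{1,\tau\alpha_t\}\le p+CS+64\ell_u\le CW.\qquad∎$$

**Lemma 4.** $\sum_{t\le u}\min\{1,\theta_t/\alpha_t\}\le CW$.

*Proof.* Now let $p$ be the number of $t\le u$ with $\tau\alpha_t>1/16$. Lemma 3 gives $p\le CW$. Play $g_t=1$ in these first $p$ rounds, and then play one drop. After that, repeat the following *cycle* of four phases until round $u$. Each phase ends with the first round in which its stopping condition holds.

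1. *Cool:* choose $g_t\in[0,1/2]$ so that $v_t=\max\{1/4,(1-\theta_t)v_{t-1}\}$. Stop when $v_t=1/4$.
2. *Lift:* play $g_t=-1/2$. Stop when $x_{t+1}\ge1/2$.
3. *Heat:* play $1,-1,1,-1,\dots$. Stop when $v_t\ge9/16$.
4. *Drop:* play $g_t=1$. Stop when $x_{t+1}=0$.

By induction $1/4\le v_t\le1$ throughout. So the choice in the cooling phase is possible, and $\alpha_t/2\le\eta_t\le2\alpha_t$.

Outside the cooling phases $v_t\ge v_{t-1}$, so $\Gamma_t\ge0$ by (4). A drop ends with positive momentum. Hence $m_t\ge0$ and $x_t=x_{t+1}=0$ in every cooling round.

*Gain of a complete cycle.* Let its heating phase be $[r,r']$. Every step after round $p$ has length at most $1/8$, so $x_r\in[1/2,5/8]$. For $t\in[r,r']$,
$$\Big|\sum_{j=r}^tm_j\Big|=\Big|\sum_{j=r}^tg_j-(\tau-1)(m_t-m_{r-1})\Big|\le2\tau.$$
Since $\eta_j$ is non-increasing on $[r,r']$, summation by parts gives
$$\Big|\sum_{j=r}^t\eta_jm_j\Big|\le4\tau\alpha_r\le\frac14.$$
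Thus $x_r,\dots,x_{r'+1}\in[1/4,7/8]$. During the drop, the momentum is negative for at most $\tau$ rounds, which raise the iterate by at most $1/8$ in total. So no step of the cycle proposes a point above $1$, and Lemma 6 applies.

Every term $\Gamma_tx_t^2$ is non-negative, because $x_t=0$ whenever $\Gamma_t<0$. Keeping only the heating rounds and using (4), we get
$$\sum_{t\in\text{cycle}}g_tx_t\ge\frac{q_{r'}-q_{r-1}}{32}\ge\frac{3/4-1/2}{32\,\alpha_{r'}}=\frac1{128\,\alpha_{r'}}.$$

*Weight of a phase.* The weight now means the sum of $\min\{1,\theta_t/\alpha_t\}$. We claim that a phase ending at round $e$, complete or not, has weight at most $9/\alpha_e$.

In a cooling phase, every round but the last multiplies $v$ by $1-\theta_t$ and leaves it above $1/4$. In a heating phase, every round but the last multiplies $1-v$ by $1-\theta_t$ and leaves it above $7/16$. In both cases $\sum\theta_t\le1+\log4<3$, which proves the claim.

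In the $i$th round of a lift or drop with $i\ge2\tau$, we have $\beta_1^i\le\exp(-2)$. So $m_t$ has the sign of $g_t$, and $|m_t|\ge1/4$. Each such round, except possibly the last, moves the iterate by at least $\alpha_e/8$ in a fixed direction. The phase therefore has at most $2\tau+1+8/\alpha_e\le9/\alpha_e$ rounds.

*Summation.* The rounds before the first cycle have non-negative regret against $0$. So the gains of the complete cycles sum to at most $W$.

Charge to each complete cycle the preceding drop and its own first three phases. These have total weight at most $36/\alpha_{r'}$, which is at most $C$ times the gain. At most five phases remain uncharged. By Lemma 2,
$$\sum_{t\le u}\min\{1,\theta_t/\alpha_t\}\le p+CW+45/\alpha_u\le CW.\qquad∎$$

Lemmas 2–4 now give
$$N_T+\sum_{t=1}^T\rho_t\le N_T+n_*+\sum_{t\le u}\min\{1,\tau\alpha_t\}+\sum_{t\le u}\min\{1,\theta_t/\alpha_t\}\le CW.$$
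This completes the proof of Theorem 1. ∎

## C Proofs of the Corollaries

Put $\Phi_T=N_T+\sum_{t\le T}\rho_t$, and note that $\Phi_T\le2T$.

*Proof of Corollary 1.* (a) The two conditions together are equivalent to $\sum_{t\le T}\rho_t=o(T)$. It remains to show that this forces $N_T=o(T)$. For $T\le t\le2T$ we have $\rho_t\ge\min\{1,1/(2T\alpha_T)\}$. Hence $T\alpha_T\to\infty$, and $N_T\le1/\alpha_T=o(T)$.

(b) Both statements follow from
$$\frac T2\min\Big\{1,\frac{\theta_T\sqrt{T/2}}\alpha\Big\}\le\Phi_T\le O(\sqrt T)+\frac1\alpha\sum_{t\le T}\theta_t\sqrt t.$$

(c) If $a=0$ or $b\le a$, then $\rho_t$ is bounded away from zero, and both sides have order $T$. Otherwise $0<a<b\le1$. Then $\sum_t\rho_t=\Theta(T^{1-a}+T^{1+a-b})$, and $N_T=O(T^a)$ is no larger in order. ∎

*Proof of Corollary 2.* From $t(1-\beta_2)\beta_2^t\le1-\beta_2^t\le\min\{1,t(1-\beta_2)\}$ we obtain
$$\max\{1-\beta_2,1/t\}\le\theta_t\le1-\beta_2+1/t.$$
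For any step size and $t\le T$, the AM–GM inequality gives $\rho_t\ge\min\{1,2\sqrt{\tau\theta_T}\}$. This proves the lower bound.

For the upper bound, take $\alpha_t=\sqrt{\theta_t/\tau}$. Then $N_T\le\sqrt{\tau T}$ and $\sum_t\rho_t\le2\sqrt\tau\,(T\sqrt{1-\beta_2}+2\sqrt T)$.

Finally, if $\alpha_t\to0$, then $\rho_t=1$ for all large $t$. ∎

## D Proof of Theorem 2

Let $n_j=\lceil\log(j+1)\rceil$. Block $j$ consists of $\lceil(1+2\delta)n_j\rceil$ rounds with gradient $-\delta$, followed by $n_j$ rounds with gradient $1$. It starts at some round $t_j\ge j$. The average gradient converges to
$$\frac{1-\delta(1+2\delta)}{2+2\delta}=\frac12-\delta.$$
Since the gradients are bounded, $x_t\to1$ will imply $R_T/T\to\frac12-\delta$.

Fix the parameters of the algorithm. Let $w_t=\beta_2w_{t-1}+(1-\beta_2)g_t^2$, with $w_0=0$, be the second moment before debiasing. The pairs $(m_t,w_t)$ lie in $[-1,1]\times[(1-\beta_2)\delta^2,1]$. On this set, $m/(\sqrt w+\epsilon)$ is bounded and Lipschitz.

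In the $i$th round of a run with constant gradient $g$, we have $|m_t-g|\le2\beta_1^i$ and $|w_t-g^2|\le\beta_2^i$. Hence, uniformly over runs,
$$\sum_{t\in\text{run}}\Big|\frac{m_t}{\sqrt{w_t}+\epsilon}-\frac g{|g|+\epsilon}\Big|=O(1).$$
Within block $j$, debiasing and the variation of the step size change each step by a factor $1+o(1)$. So the steps of block $j$, before projection, have signed sum
$$U_j=\alpha t_j^{-a}n_j\left(\frac{(1+2\delta)\delta}{\delta+\epsilon}-\frac1{1+\epsilon}+o(1)\right)\ge\alpha t_j^{-a}n_j\left(\frac\delta{1+\delta}+o(1)\right).$$
Their absolute values sum to $L_j=O(t_j^{-a}n_j)$, which tends to zero. Also, $U_j>0$ for large $j$, and $\sum_jU_j=\infty$ because $\sum_tt^{-a}=\infty$.

If no step of block $j$ is clipped at $1$, the block raises the iterate by at least $U_j$. So clipping at $1$ occurs in infinitely many blocks. Such a block ends with the iterate at least $1-L_j$. For large $j$, a block without such clipping ends no lower than it began. Thus the iterates at the ends of blocks tend to $1$. Since $L_j\to0$, we conclude that $x_t\to1$.

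For the last statement, let $\beta_1=\beta_2=\epsilon=0$. The step before projection is then $-\alpha_t\operatorname{sign}(g_t)$. After linearizing the losses, the best comparator is an endpoint, and by symmetry we may take it to be $0$.

Let $P$ be the number of rounds $t\le T$ with $g_t>0$ and $x_t\ge\alpha_t$. In these rounds $\Delta_t/\alpha_t=1$, and in all others $\Delta_t/\alpha_t\ge-1$. Summation by parts gives $2P-T\le\sum_t\Delta_t/\alpha_t\le1/\alpha_T$. Hence
$$R_T\le P+\sum_{t\le T}\alpha_t\le\frac T2+\frac1{2\alpha_T}+\sum_{t\le T}\alpha_t=\frac T2+o(T).\qquad∎$$

## E Proof of Theorem 3

Fix a coordinate. We claim that $|m_s|\le K\sqrt{\hat v_t}$ for all $s\le t$. For the first value of $K$, this follows from $|m_s|\le\max_{j\le s}|g_j|$ and $(1-\beta_2)g_j^2\le v_j\le\hat v_t$. For the second, Cauchy–Schwarz gives
$$m_s^2\le(1-\beta_1)^2\Big(\sum_{j\le s}(\beta_1^2/\beta_2)^{s-j}\Big)\Big(\sum_{j\le s}\beta_2^{s-j}g_j^2\Big)\le K^2v_s.$$
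Summing the squared claim over $s$ yields $\sum_{s\le t}m_s^2\le K^2t\hat v_t$.

For $y_t\ge0$ we have $\sum_ty_t/(\sum_{s\le t}y_s)^{1/2}\le2(\sum_ty_t)^{1/2}$ (Auer & Gentile, 2000). Therefore
$$\sum_{t=1}^T\frac{m_t^2}{q_t}\le\alpha K\sum_{t=1}^T\frac{m_t^2}{\sqrt{\sum_{s\le t}m_s^2}}\le2\alpha K\Big(\sum_{t=1}^Tm_t^2\Big)^{1/2}\le2\alpha K\Big(\sum_{t=1}^Tg_t^2\Big)^{1/2}.$$
The last step uses $m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}g_j^2$.

Now apply (8) on $[1,T]$. Since $q_t$ is non-decreasing, (7) shows that each of $\sum_t\langle m_t,z_{t+1}\rangle$ and $\langle m_T,z_{T+1}\rangle$ is at most $\frac{D^2}2\sum_iq_{T,i}$. By the claim, $m_{t,i}=0$ whenever $q_{t,i}=0$. So (7) and Cauchy–Schwarz give $\langle m_t,\Delta_t\rangle\le\|m_t\|_{1/q_t}^2$. Hence
$$R_T\le\frac{\tau D^2}2\sum_iq_{T,i}+2\tau\alpha K\sum_i\|g_{1:T,i}\|_2,$$
which is the stated bound. ∎

## F Auxiliary Lemmas

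The inequalities (7) below are standard for proximal steps. Identity (8) is a summed form of Lemma 1 of Alacaoglu et al. (2020).

**Lemma 5.** *For the update (2), with any $q_t\ge0$ and any $x^*\in\mathcal F$,*
$$\|\Delta_t\|_{q_t}^2\le\langle m_t,\Delta_t\rangle,\qquad\langle m_t,z_{t+1}\rangle\le\tfrac12\|z_t\|_{q_t}^2-\tfrac12\|z_{t+1}\|_{q_t}^2.\tag{7}$$
*Moreover, for $s\le e$,*
$$\sum_{t=s}^e\langle g_t,z_t\rangle=\sum_{t=s}^e\langle m_t,z_{t+1}\rangle+\tau\sum_{t=s}^e\langle m_t,\Delta_t\rangle+(\tau-1)\big(\langle m_e,z_{e+1}\rangle-\langle m_{s-1},z_s\rangle\big).\tag{8}$$

*Proof.* Optimality in (2) gives $\langle m_t-q_t\Delta_t,\,x-x_{t+1}\rangle\ge0$ for all $x\in\mathcal F$. Taking $x=x_t$ gives the first inequality. Taking $x=x^*$ gives the second, since
$$2\langle q_t\Delta_t,z_{t+1}\rangle=\|z_t\|_{q_t}^2-\|z_{t+1}\|_{q_t}^2-\|\Delta_t\|_{q_t}^2.$$
For (8), use $g_t=\tau m_t-(\tau-1)m_{t-1}$ and $z_t=z_{t+1}+\Delta_t$ to write
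$$\langle g_t,z_t\rangle=\langle m_t,z_{t+1}\rangle+\tau\langle m_t,\Delta_t\rangle+(\tau-1)\big(\langle m_t,z_{t+1}\rangle-\langle m_{t-1},z_t\rangle\big),$$
and sum over $t$. ∎

**Lemma 6.** *Let $\mathcal F=[0,1]$ and $x_s=x_{e+1}=0$. Suppose that $q_t>0$ and $x_t-m_t/q_t\le1$ for $s\le t\le e$. Then*
$$\sum_{t=s}^eg_tx_t\ge\frac12\sum_{t=s+1}^e\Gamma_tx_t^2+\Big(\tau-\frac12\Big)\sum_{t=s}^eq_t\Delta_t^2.$$

*Proof.* Apply (8) with $x^*=0$. The boundary term vanishes. In each round, either $m_t=q_t\Delta_t$, or the step is clipped at $0$. In the second case $x_{t+1}=0$ and $m_t\ge q_t\Delta_t\ge0$. In both cases,
$$m_tx_{t+1}=q_t\Delta_tx_{t+1}=\tfrac12q_t\big(x_t^2-x_{t+1}^2-\Delta_t^2\big),\qquad m_t\Delta_t\ge q_t\Delta_t^2.$$
Substituting these into (8) and summing by parts gives the result. ∎
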